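# State space models, memory, and dimension: How much context is needed to match the Kalman filter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** How far back must a predictor look? For a hidden Markov model with $N$ states, a window of length $(\log N)/\varepsilon$ predicts within $\varepsilon$ nats of the full history, however slowly the chain mixes. For linear Gaussian state space models, the known guarantees depend on the forgetting rate, the noise levels or the horizon. We show that the state dimension $d$ alone suffices, whether the dynamics are stable, marginally stable or explosive. For scalar observations, the worst-case cost of keeping only the last $k\ge d$ observations is exactly $\frac12\log\big[\binom{k+d}{d}/\binom kd\big]$. The required context length is therefore $d^2/(2\varepsilon)$, up to an additive $d$. For vector observations we prove the same law up to a factor $1+O(d^{-2/3})$, with no dependence on the number of outputs.

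## 1 Introduction

A state space model can carry information for an arbitrarily long time, whereas a model with a context window sees only the last $k$ tokens. For finite hidden Markov models this difference matters little. Sharan et al. (2018) prove that discarding everything outside the window costs at most $(\log N)/k$ nats per token, where $N$ is the number of hidden states. No other property of the model enters their bound. It is vacuous, however, for continuous states. This leads to the following question.

> **Q:** *Does the dimension of a linear state space model, by itself, determine how much context is needed for near-optimal prediction?*

We work with the standard generative model.

**Assumption 1.1.** The states $X_t\in\mathbb R^d$ and observations $Y_t\in\mathbb R^p$ satisfy
$$X_{t+1}=AX_t+W_t,\qquad Y_t=CX_t+V_t,\qquad t\ge0. \tag{1.1}$$
The pairs $(W_t,V_t)$ are iid centered Gaussian, with covariances $\Sigma_W\succeq0$, $\Sigma_V\succ0$ and cross-covariance $\Sigma_{WV}$. The initial state is Gaussian, independent of the noise, and has covariance $\Sigma_0\succ0$.

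There is no restriction on $A$ or $C$, and no quantitative bound on any covariance. Writing $h$ for differential entropy, the cost of truncation at time $t\ge k$ is
$$r_t(k)=\mathbf E\,\mathrm{KL}\big(\mathsf P(Y_t\mid Y_{0:t-1})\,\big\|\,\mathsf P(Y_t\mid Y_{t-k:t-1})\big)=h(Y_t\mid Y_{t-k:t-1})-h(Y_t\mid Y_{0:t-1}).$$
This is the least excess log loss, relative to the Kalman filter, of any predictor with context length $k$. Following Sharan et al., we average over time:
$$R_T(k)=\frac1T\sum_{t=k}^{k+T-1}r_t(k),\qquad R(k)=\limsup_{T\to\infty}R_T(k).$$

The usual way to justify a finite window is to truncate the impulse response of the Kalman filter (Kozdoba et al., 2019; Tsiamis and Pappas, 2020; Ghai et al., 2020). The window must then exceed the forgetting time of the filter, which is unbounded already for $d=1$. Rashidinejad et al. (2020) avoid this dependence for filters with real spectrum by using features of the entire history.

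The closest work is that of Park and Tu (2026), who ask which conditions control $R_T(k)$ for continuous states. For (1.1) with independent noises and $\Sigma_W\succ0$, their Theorem 4.3 gives the bound $k^{-1}\max_{t<T+k}\log\det(\operatorname{Cov}(X_t)\Sigma_W^{-1})$. This diverges with $T$ unless $A$ is strictly stable. Their Theorem 4.15 gives geometric decay in $k$ for uniformly observable and controllable systems, at a rate that depends on the system. Neither bound is uniform over systems of a given dimension. We thus make **Q** precise as follows.

> **Q′:** *Let $\mathcal R(d,p,k)$ be the supremum of $R(k)$ over all systems satisfying Assumption 1.1. Is it finite, and how large must $k$ be for $\mathcal R(d,p,k)\le\varepsilon$?*

Two features of the model are needed for this question to have a positive answer. The first is $\Sigma_0\succ0$. If $X_0=0$, $X_{t+1}=\lambda V_t$ and $Y_t=X_t+V_t$ with $\lambda>1$, the full history reveals the state exactly, and every window loses at least $\log\lambda$ for $t>k$. The second is time invariance. Suppose a scalar state is redrawn every $k+2$ steps and is observed only at the first and last step of each period. Then the average risk is unbounded as the variance of the state grows.

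## 2 Contribution

We answer **Q′** exactly for one output, and with the sharp leading constant as $d\to\infty$ for any number of outputs. For $k\ge d$, put
$$\Gamma(d,k)=\binom{k+d}{d}\Big/\binom kd.$$

**Theorem (Informal version of Theorem 3.1).** *For scalar observations, the worst-case risk is infinite if $k<d$ and equals $\frac12\log\Gamma(d,k)$ otherwise. The shortest context that guarantees risk $\varepsilon$ has length between $d^2/(2\varepsilon)-1$ and $d^2/(2\varepsilon)+d$.*

Thus $d^2/2$ takes the place of $\log N$. The worst case is a single Jordan block near the unit circle, observed in noise.

**Theorem (Informal version of Theorem 4.1).** *For every output dimension and every $\varepsilon\le1$, the shortest such context has length $(1+O(d^{-2/3}))\,d^2/(2\varepsilon)$.*

For stable stationary systems, and for all systems whose filter starts in steady state, the upper bounds hold at every time step.

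**Remark 2.1.** The scalar case reduces to finding a polynomial of small norm with $d$ prescribed zeros. The order of magnitude in that problem is known from work on Turán's power sum method (Halász, 1983; Totik and Varjú, 2007; Kós, 2008). We determine the exact worst case in $L^2$. This also gives the sharp inequality
$$|f(0)|\le d\,\|f\|_{L^2[0,1]}\qquad\text{for } f(x)=\sum_{j=1}^dc_je^{s_jx},\quad \operatorname{Re}s_j\ge0.$$
To see it, apply (3.7) below to the sequence $f(1-t/k)$ and let $k\to\infty$. Polynomials of degree less than $d$ are limits of such sums and attain the constant. The best earlier constant known to us is $\pi d/2$, for imaginary exponents (Erdélyi, 2017).

## 3 The Cost of Truncation for Scalar Observations

We begin with a reduction that holds for every $p$. Passing to the quotient by the unobservable subspace preserves the outputs and Assumption 1.1. Since our upper bounds increase with $d$, we may assume that $(C,A)$ is observable.

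We use the following fact (de Souza et al., 1986). If $(C,A)$ is observable and $\Sigma_V\succ0$, there is a $P\succeq0$ with
$$P=APA^\top+\Sigma_W-KSK^\top,\qquad S=CPC^\top+\Sigma_V,\qquad K=(APC^\top+\Sigma_{WV})S^{-1},$$
such that $G=A-KC$ has spectral radius $\rho(G)\le1$. Correlated noise reduces to the uncorrelated case on replacing $A$ by $A-\Sigma_{WV}\Sigma_V^{-1}C$ and $\Sigma_W$ by $\Sigma_W-\Sigma_{WV}\Sigma_V^{-1}\Sigma_{WV}^\top$.

Let $\bar C=S^{-1/2}C$. The pair $(\bar C,G)$ is observable, so for $k\ge d$ we can define
$$O_k=\sum_{t=0}^{k-1}(\bar CG^t)^*\bar CG^t\succ0,\qquad J_k=\log\frac{\det O_{k+1}}{\det O_k}. \tag{3.1}$$

**Proposition 3.1.** *For $k\ge d$ and $T\ge1$,*
$$R_T(k)\le\frac{J_k}2+\frac1{2T}\log\det(I+\Sigma_0^{-1}P).$$
*If $\Sigma_0\succeq P$, then $r_t(k)\le J_k/2$ for every $t\ge k$.*

The condition $\Sigma_0\succeq P$ holds for a stable stationary system, because then $\Sigma_0-P=A(\Sigma_0-P)A^\top+KSK^\top$. The predictor in the proof treats the state at the start of the window as an unknown parameter, as in diffuse and receding horizon filtering (de Jong, 1991; Kwon et al., 1999).

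*Proof.* First, suppose that $X_0\sim\mathcal N(x,P)$. The Kalman filter is then $\hat X_{t+1}=G\hat X_t+KY_t$ with $\hat X_0=x$, and its innovations $e_t=Y_t-C\hat X_t$ are iid $\mathcal N(0,S)$. Let $Z_t$ follow the same recursion from $Z_0=0$. Then
$$Y_t-CZ_t=CG^tx+e_t.$$
Let $\hat x$ be the generalized least squares estimate of $x$ from these equations for $t<k$. It is unbiased with covariance $O_k^{-1}$. The predictor $CZ_k+CG^k\hat x$ is a fixed linear function of $Y_{0:k-1}$. Its error has mean zero for every $x$, and covariance
$$S_k=S+CG^kO_k^{-1}(CG^k)^\top,\qquad \det S_k=e^{J_k}\det S.$$
The error is linear in $X_0$ and the noise. Its coefficient on $X_0$ vanishes, since its mean does not depend on $x$. It therefore has the law $\mathcal N(0,S_k)$ under every initial distribution. By time invariance the same filter can be applied to every window. With $h_S$ the entropy of $\mathcal N(0,S)$, this gives
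$$h(Y_t\mid Y_{t-k:t-1})\le h_S+J_k/2. \tag{3.2}$$

Second, if $\Sigma_0\succeq P$, write $X_0$ as an independent sum of a Gaussian vector $x$ and an $\mathcal N(0,P)$ vector. Then
$$h(Y_t\mid Y_{0:t-1})\ge h(Y_t\mid Y_{0:t-1},x)=h_S, \tag{3.3}$$
which proves the pointwise claim.

Third, for general $\Sigma_0$, let $Y'$ be the output started from $X_0+\xi$, where $\xi\sim\mathcal N(0,P)$ is independent of everything else. Given $\xi$, the process $Y'$ is a deterministic translate of $Y$. Moreover, (3.3) applies to $Y'$. The chain rule and data processing give
$$\sum_{t=k}^{k+T-1}h(Y_t\mid Y_{0:t-1})=\sum_{t=k}^{k+T-1}h(Y'_t\mid Y'_{0:t-1},\xi)\ge Th_S-I(\xi;X_0+\xi).$$
The mutual information equals $\frac12\log\det(I+\Sigma_0^{-1}P)$. Combining this with (3.2) finishes the proof. ∎

When $p=1$, bounding $J_k$ is a problem about polynomials. For $\lambda\in\mathbb C^d$ and $k\ge d$, let
$$b(z)=\prod_{j=1}^d(1-\lambda_jz),\qquad \sigma_k(\lambda)=\min\Big\{\int|bq|^2\ :\ \deg q\le k-d,\ q(0)=1\Big\}.$$
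Integrals are with respect to the uniform probability measure on the unit circle.

**Proposition 3.2.** *If $|\lambda_j|\le1$ for all $j$, then $\sigma_k(\lambda)\le\Gamma(d,k)$.*

The Szegő–Levinson recursion reads $\sigma_{k+1}=(1-|\alpha|^2)\sigma_k$, where $\alpha$ is a partial autocorrelation. The proposition would follow from $|\alpha|\le d/(k+1)$, but that inequality is false in general. We prove it at the points where $\sigma_k$ is largest, which turns out to be enough. The identities in the first two steps are of a kind familiar from semi-classical orthogonal polynomials (Forrester and Witte, 2006).

*Proof.* The quadratic form $q\mapsto\int|bq|^2$ is positive definite and depends smoothly on $\lambda$. Hence its minimizer and $\sigma_k$ are smooth in $\lambda$. By continuity we may assume that all $|\lambda_j|<1$.

Put $n=k-d$ and let $q$ be the minimizer. Define
$$\langle f,g\rangle=\sigma_k^{-1}\int f\bar g\,|b|^2,\qquad \tilde q(z)=z^{n+1}\overline{q(1/\bar z)},\qquad \mathcal L=\operatorname{span}\{z,\dots,z^n\}.$$
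Then $q\in1+\mathcal L$ and $\tilde q\in z^{n+1}+\mathcal L$. On the circle $|\tilde q|=|q|$, so both have norm one. Optimality gives $q\perp\mathcal L$. Since $\langle\tilde q,z^i\rangle=\langle z^{n+1-i},q\rangle$, also $\tilde q\perp\mathcal L$. With $\alpha=\langle q,\tilde q\rangle$, the polynomial $q-\alpha\tilde q$ is orthogonal to $z,\dots,z^{n+1}$. It is thus the minimizer for $k+1$, and
$$\sigma_{k+1}=(1-|\alpha|^2)\,\sigma_k. \tag{3.4}$$
For each $j$, put $\varphi_j(z)=(1-\lambda_jz)^{-1}$ and
$$x_j=\langle(\varphi_j-1)q,\tilde q\rangle,\qquad y_j=\langle\varphi_j\tilde q,q\rangle,\qquad \mu_j=\langle\varphi_jq,q\rangle=\langle\varphi_j\tilde q,\tilde q\rangle.$$

First, we split $\alpha$ into one term per eigenvalue. The operator $D=z\,\mathrm d/\mathrm dz$ is self-adjoint for the unweighted integral, so
$$\int D(bq)\,\overline{b\tilde q}=\int bq\,\overline{D(b\tilde q)}.$$
We have $Db=b\sum_j(1-\varphi_j)$, $Dq\in\mathcal L$ and $D\tilde q\in(n+1)\tilde q+\mathcal L$. After division by $\sigma_k$, the left side is $-\sum_jx_j$ and the right side is $(n+1)\alpha+d\alpha-\sum_j\bar y_j$. Therefore
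$$(k+1)\alpha=\sum_{j=1}^d(\bar y_j-x_j). \tag{3.5}$$

Second, we show that $x_jy_j=\mu_j(\mu_j-1)$. If $\lambda_j=0$, both sides vanish. Otherwise, some nontrivial combination $f=c_1\lambda_jzq+c_2\tilde q$ vanishes at $1/\lambda_j$. As $f\in\operatorname{span}\{z,\dots,z^{n+1}\}$, we get
$$\varphi_jf=c_1(\varphi_j-1)q+c_2\varphi_j\tilde q\in\mathcal L.$$
Pairing with $q$ and with $\tilde q$ gives $c_1(\mu_j-1)+c_2y_j=0$ and $c_1x_j+c_2\mu_j=0$. The determinant of this system must vanish, which is the claim.

Third, on the circle $\varphi_j+\bar\varphi_j-1=(1-|\lambda_j|^2)|\varphi_j|^2\ge0$. Using $|q|=|\tilde q|$,
$$|x_j+\bar y_j|=|\langle(\varphi_j+\bar\varphi_j-1)q,\tilde q\rangle|\le2\operatorname{Re}\mu_j-1.$$
Together with the second step, this yields
$$\begin{aligned}|\bar y_j-x_j|^2&=|x_j+\bar y_j|^2-4\operatorname{Re}(x_jy_j)\\&\le(2\operatorname{Re}\mu_j-1)^2-4\operatorname{Re}(\mu_j^2-\mu_j)=1+4(\operatorname{Im}\mu_j)^2.\end{aligned} \tag{3.6}$$

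Now fix the moduli $|\lambda_j|$, and let $M_k$ be the maximum of $\sigma_k$ over the arguments of the $\lambda_j$. Under the rotation $\lambda_j\mapsto e^{\mathrm i\theta}\lambda_j$, the derivative of $b$ at $\theta=0$ is $\mathrm i(1-\varphi_j)b$. By optimality, the change in $q$ has no first order effect. Hence
$$\partial_\theta\log\sigma_k=2\operatorname{Re}\big(\mathrm i(1-\mu_j)\big)=2\operatorname{Im}\mu_j.$$
At a maximizer every $\mu_j$ is therefore real, and (3.5) and (3.6) give $|\alpha|\le d/(k+1)$. Applying (3.4) at this maximizer,
$$M_k\le\Big(1-\frac{d^2}{(k+1)^2}\Big)^{-1}M_{k+1}.$$
The Taylor polynomials of $1/b$ converge on the circle, uniformly in the arguments of the $\lambda_j$. Using them as $q$ shows that $\limsup_kM_k\le1$. Iterating the last display gives $M_k\le\prod_{t>k}(1-d^2/t^2)^{-1}$, which equals $\Gamma(d,k)$ by Lemma A.1. ∎

We can now state the main result.

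**Theorem 3.1.** *For $k<d$ we have $\mathcal R(d,1,k)=\infty$. For $k\ge d$,*
$$\mathcal R(d,1,k)=\frac12\log\Gamma(d,k)\in\Big[\frac{d^2}{2(k+1)},\ \frac{d^2}{2(k+1-d)}\Big].$$
*A single family of systems approaches the supremum for all $k$. Its members are strictly stable, stationary and observable, with independent and nondegenerate noises.*

Each member of this family has a risk that decays geometrically in $k$, but the decay is not uniform. The theorem also shows that explosive dynamics, singular process noise and correlated noise do not make the worst case any worse.

*Proof.* For the upper bound, let $f_t=\bar CG^tx$ and let $\lambda$ list the eigenvalues of $G$. Write the optimal polynomial as $bq=\sum_{i=0}^ku_iz^i$, so that $u_0=1$ and $\sum_i|u_i|^2=\sigma_k(\lambda)$. The reversed polynomial $\sum_iu_iz^{k-i}$ is a multiple of the characteristic polynomial of $G$. Thus $\sum_iu_if_{k-i}=0$. Cauchy–Schwarz and Proposition 3.2 give
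$$|f_k|^2\le\big(\Gamma(d,k)-1\big)\sum_{t<k}|f_t|^2. \tag{3.7}$$
By the matrix determinant lemma,
$$e^{J_k}=1+\max_{x\ne0}\frac{|f_k|^2}{\sum_{t<k}|f_t|^2}\le\Gamma(d,k).$$
Proposition 3.1 now gives $R(k)\le\frac12\log\Gamma(d,k)$.

For the lower bound, let $A_1$ be the upper triangular Jordan block of size $d$ with eigenvalue one, and let $C=(1,0,\dots,0)$. The sequences $CA_1^tx$ are exactly the polynomials in $t$ of degree less than $d$. For $0<s<1$, put
$$A=sA_1,\qquad \Pi_s=\sum_{t\ge0}A^t(A^t)^\top.$$
For a unit vector $v$, the sequence $(A_1^t)^\top v$ is a nonzero polynomial in $t$. Hence $v^\top\Pi_sv$ increases to infinity as $s\uparrow1$. By compactness of the sphere, $\lambda_{\min}(\Pi_s)\to\infty$. Take independent noises with
$$\eta=\lambda_{\min}(\Pi_s)^{-1/2},\qquad \Sigma_W=\eta I,\qquad \Sigma_V=1,\qquad \Sigma_0=\eta\Pi_s.$$
The system is stationary, and both $\Sigma_W$ and $\Sigma_0^{-1}$ tend to zero as $s\uparrow1$.

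Revealing the process noise inside the window can only help the predictor. What remains is Bayesian linear regression for $X_{t-k}$, so
$$\operatorname{Var}(Y_t\mid Y_{t-k:t-1})\ge1+\max_{x\neq0}\frac{(CA^kx)^2}{x^\top\Sigma_0^{-1}x+\sum_{i<k}(CA^ix)^2}.$$
By Lemma A.2, the lower limit of the right side as $s\uparrow1$ is at least $\Gamma(d,k)$ if $k\ge d$. It is infinite if $k<d$.

To bound the full-history error, fix $n\ge\max(d,k)$ and let $t\ge n$. Fit a noiseless trajectory $(CA^ix)_{i<n}$ to the last $n$ observations by least squares, and extrapolate it one step. The error does not involve $X_{t-n}$. The process noise contributes $O_{n,d}(\eta)$ to its variance. By Lemma A.2, the contribution of the observation noise tends to $\Gamma(d,n)$. Consequently,
$$\liminf_{s\uparrow1}\ \inf_{t\ge n}r_t(k)\ge\frac12\log\frac{\Gamma(d,k)}{\Gamma(d,n)},$$
where $\Gamma(d,k)$ is read as $\infty$ for $k<d$. Letting $n\to\infty$ proves the lower bound. The interval in the statement comes from Lemma A.1. ∎

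For $d=1$, the extremal family is a damped version of the noisy random walk that Ziemann et al. (2024) use to study filter length. Their Theorem 4.1 asserts that every filter of fixed length has unbounded risk on that walk, which would conflict with our bound. The assertion does not hold as stated, since the predictor $Y_{t-1}$ has error $W_{t-1}+V_t-V_{t-1}$, of constant variance.

Because one family is extremal for all $k$, we also obtain the exact cost of predicting a block of future observations.

**Corollary 3.1.** *Let $p=1$ and $k\ge d$, and replace $Y_t$ by $Y_{t:t+H-1}$ in the definition of $r_t(k)$. The worst-case average risk is*
$$\frac12\sum_{i,j=1}^d\log\Big(1+\frac{H}{k+i-j}\Big).$$

*Proof.* By the chain rule, the block risk at time $t$ is $\sum_{m<H}r_{t+m}(k+m)$. The two halves of the preceding proof show that its worst-case average is $\frac12\sum_{m<H}\log\Gamma(d,k+m)$. The double product in Lemma A.1 makes this sum telescope. ∎

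## 4 Vector Observations and the Role of the Output Dimension

The scalar filter from Section 3 can be applied to each coordinate of the whitened residuals. This gives $J_k\le p\log\Gamma(d,k)$. Our second theorem removes the factor $p$.

**Theorem 4.1.** *There is a universal constant $c$ such that, for all $p\ge1$ and $k>d$,*
$$\frac12\log\Gamma(d,k)\le\mathcal R(d,p,k)\le\frac{d^2}{2k}\,\min\Big\{20,\ 1+c\Big(d^{-2/3}+\frac dk\Big)\Big\}.$$

The risk here is the total over all $p$ coordinates. If $\varepsilon\le1$ and $k\ge d^2/(2\varepsilon)$, then $d/k\le2/d$. This gives the context length announced in Section 2.

The proof adds the modes of $G$ one at a time. Work over $\mathbb C$ and change basis so that $G$ is upper triangular, with diagonal entries $\lambda_1,\dots,\lambda_d$. This does not change $J_k$. Since $J_k$ is continuous on observable pairs, we may assume $0<|\lambda_j|\le1$.

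Let $(\bar C_j,G_j)$ be the restriction of $(\bar C,G)$ to the first $j$ coordinates, which span an invariant subspace. This pair is observable. For $t\ge j$, define $O_t^{(j)}$ and $J^{(j)}_t$ from it as in (3.1). Set $J_t^{(0)}=0$.

**Proposition 4.1.** *There are numbers $a_{j,t}\in[0,1)$, with $a_{0,t}=0$, such that for $1\le j\le d$ and $t\ge j$,*
$$J^{(j)}_{t+1}-J^{(j)}_t\le\log(1-a_{j,t}^2), \tag{4.1}$$
$$J^{(j)}_{t+1}-J^{(j-1)}_t\le\log(1+a_{j-1,t})+\log(1+a_{j,t}). \tag{4.2}$$

In words, adding a mode can be expensive only where lengthening the window is valuable.

*Proof.* Fix $t$ and define
$$N_j=G_j^*O^{(j)}_tG_j,\qquad E_j=\begin{bmatrix}\bar C_j\\ \bar C_jG_j^{t+1}\end{bmatrix},\qquad \Omega^{(j)}=I_{2p}+E_jN_j^{-1}E_j^*,\qquad \Omega^{(0)}=I_{2p}.$$
Here $N_j$ is the Gramian of the times $1,\dots,t$, and $E_j$ evaluates a trajectory at the times $0$ and $t+1$. Split $\Omega^{(j)}$ into $p\times p$ blocks indexed by $0$ and $1$. The matrix determinant lemma gives
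$$\det\Omega^{(j)}_{00}=\frac{e^{J_t^{(j)}}}{|\det G_j|^2},\qquad \det\Omega^{(j)}_{11}=e^{J_t^{(j)}},\qquad \det\Omega^{(j)}=\frac{e^{J_t^{(j)}+J_{t+1}^{(j)}}}{|\det G_j|^2}. \tag{4.3}$$
Let $B_j=(\Omega_{00}^{(j)})^{-1/2}\Omega^{(j)}_{01}(\Omega_{11}^{(j)})^{-1/2}$ and $a_{j,t}=\|B_j\|_{\rm op}$. This is the largest correlation between linear functions of the two blocks, so it is unchanged by an invertible change of coordinates within each block. It is less than one because $\Omega^{(j)}\succ0$. By (4.3),
$$e^{J^{(j)}_{t+1}-J^{(j)}_t}=\frac{\det\Omega^{(j)}}{\det\Omega^{(j)}_{00}\det\Omega^{(j)}_{11}}=\det(I-B_jB_j^*)\le1-a_{j,t}^2,$$
which is (4.1).

Next, $N_{j-1}$ is the leading block of $N_j$, and $E_{j-1}$ consists of the first $j-1$ columns of $E_j$. Block inversion shows that $\Omega^{(j)}-\Omega^{(j-1)}$ is positive semidefinite of rank at most one. Choose coordinates in which both diagonal blocks of $\Omega^{(j-1)}$ are the identity. In these coordinates, write
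$$\Omega^{(j)}=\Omega^{(j-1)}+vv^*,\qquad v=(v_0,v_1),\qquad \Delta=J_t^{(j)}-J_t^{(j-1)}.$$
By (4.3), $1+\|v_1\|^2=e^\Delta$ and $1+\|v_0\|^2=e^\Delta/|\lambda_j|^2$. Hence $\|v_0\|\ge\|v_1\|$. If $v_1\ne0$, testing the correlation in the directions $v_0$ and $v_1$ gives
$$a_{j,t}\ge\frac{\|v_0\|\|v_1\|-a_{j-1,t}}{\sqrt{(1+\|v_0\|^2)(1+\|v_1\|^2)}}\ge\frac{\|v_1\|^2-a_{j-1,t}}{1+\|v_1\|^2}=1-(1+a_{j-1,t})e^{-\Delta}.$$
The second inequality holds because the first fraction increases with $\|v_0\|$. Therefore
$$\Delta\le\log(1+a_{j-1,t})-\log(1-a_{j,t}).$$
This also holds if $v_1=0$, since then $\Delta=0$. Adding (4.1) proves (4.2). ∎

*Proof of Theorem 4.1.* The lower bound follows from Theorem 3.1 by appending $p-1$ outputs of independent noise. For the upper bound, Proposition 3.1 reduces the task to bounding $J_k=J_k^{(d)}$. We sum (4.1) and (4.2) along a random path, so that the gains in (4.1) offset the costs in (4.2).

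First, fix integers $\ell\ge1$ and $m\ge2$, and put $w=m\ell$ and $k_0=(d-1+m)\ell$. Draw $\tau$ from the distribution
$$\psi(x)=\frac{6x(w-x)}{w(w^2-1)},\qquad x=0,\dots,w,$$
with $\psi=0$ elsewhere. On $\{0,\dots,w\}$ the function $\psi$ is concave and symmetric, vanishes at both ends, and satisfies $\psi(1)\le6/w^2$.

The path starts at level $0$ at time $1$. In the step from $t$ to $t+1$, it climbs from level $j-1$ to level $j$ if $t=\tau+(j-1)\ell$ with $1\le j\le d$. Otherwise it stays at its level. It is at level $d$ at time $k_0$. Every step that touches level $j$ has $t\ge j$, so Proposition 4.1 applies.

Let $F_{j,t}$ be the probability that step $t$ enters or leaves level $j$. Let $U_{j,t}$ be the probability that it stays at level $j$. Summing along the path and taking expectations,
$$J_{k_0}\le\sum_{j=1}^d\sum_t\Big[F_{j,t}\log(1+a_{j,t})+U_{j,t}\log(1-a_{j,t}^2)\Big]\le\sum_{j=1}^d\ \sum_{t:F_{j,t}>0}\frac{F_{j,t}^2}{F_{j,t}+4U_{j,t}}. \tag{4.4}$$
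The last step uses $\log(1+a)\le a-a^2/4$ and $\log(1-a^2)\le-a^2$ on $[0,1)$, and then maximizes over $a$. The right side no longer depends on the system.

Second, we bound the terms of (4.4). Fix $j<d$ and write $x=t-(j-1)\ell$. Dropping the indices,
$$F=\psi(x)+\psi(x-\ell),\qquad U=\sum_{x-\ell<y<x}\psi(y).$$
If $F>0$, the interval $[x-\ell,x]\cap[0,w]$ has length $L\ge1$, and $F$ is the sum of $\psi$ at its endpoints. Concavity gives $U\ge(L-1)F/2$, so the term is at most $F/(2L-1)$.

The terms with $L=\ell$ sum to at most $2/(2\ell-1)$, since $\sum_tF_{j,t}=2$. There are at most $2\ell$ other terms. For each of them one endpoint is $0$ or $w$, so $F\le L\psi(1)$ and the term is at most $\psi(1)$.

For $j=d$ we have $F=\psi(x)$ and $U=\sum_{y<x}\psi(y)$. The same argument on $[0,x]$ bounds each of the $w-1$ terms by $\psi(1)$. Altogether,
$$J_{k_0}\le(d-1)\Big(\frac2{2\ell-1}+\frac{12}{m^2\ell}\Big)+\frac6{m\ell}. \tag{4.5}$$
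By (4.1), the same bound holds for $J_k$ whenever $k\ge k_0$.

Third, we choose the parameters. Taking $m=2$ and $\ell=\lfloor k/(d+1)\rfloor$ gives
$$J_k\le\frac{5d}{\ell}\le\frac{20d^2}{k}.$$
This is the first bound, and it implies the second when $k<2d$. For $k\ge2d$, take $m=\lceil d^{1/3}\rceil+1$ and $\ell=\lfloor k/(d-1+m)\rfloor\ge1$. Then
$$\frac1\ell\le\Big(1+\frac1\ell\Big)\frac{d-1+m}k\le\frac{4d}k,\qquad d-1+m\le d\,(1+2d^{-2/3}).$$
Substituting into (4.5),
$$J_k\le\frac d\ell\Big(1+\frac1\ell+\frac{12}{m^2}+\frac6{md}\Big)\le\frac{d^2}k\Big(1+O\big(d^{-2/3}+d/k\big)\Big).\qquad∎$$

## 5 Discussion

A linear system may remember its past for an arbitrarily long time, yet the predictive value of that memory is bounded by its dimension. This is consistent with the failure of truncated Kalman filters when $\rho(G)$ is near one. Our predictor cancels the unknown initial state exactly, so it does not have to wait for that state to be forgotten. The results complement those of Park and Tu (2026), which cover nonlinear and time-varying models and give faster rates for well-conditioned systems.

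Two extensions follow from the proof of Proposition 3.1. The first is to inputs. Suppose the state equation contains known inputs, chosen by any causal policy, and the context includes the last $k$ of them. Subtracting their effect leaves the error of the window predictor and the full-history entropy unchanged, so the upper bounds persist. The second is to non-Gaussian noise under squared loss. The covariance $S_k$ depends only on second moments. Thus, for $p=1$ and any iid noise of finite variance, some linear filter of length $k\ge d$ has mean squared error at most $\Gamma(d,k)$ times that of the steady-state Kalman filter.

Some questions remain. We have not determined $\mathcal R(d,p,k)$ exactly for $p>1$, and we conjecture that it also equals $\frac12\log\Gamma(d,k)$. Our results concern the best predictor with a given context, and do not address the number of samples needed to learn it. Finally, the example in Section 1 rules out a similar theorem for arbitrary time-varying systems. It would be useful to know which restrictions on time variation, or on input-dependent gating, restore it.

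## A Auxiliary Lemmata

**Lemma A.1.** *For $k\ge d$,*
$$\Gamma(d,k)=\prod_{j=1}^d\Big(1+\frac d{k+1-j}\Big)=\prod_{i,j=1}^d\frac{k+1+i-j}{k+i-j}=\prod_{t>k}\Big(1-\frac{d^2}{t^2}\Big)^{-1}.$$
*In particular, $\Gamma$ increases with $d$, and*
$$\frac{d^2}{k+1}\le\log\Gamma(d,k)\le\frac{d^2}{k+1-d}.$$

*Proof.* The first product is the definition written out. The second reduces to the first by telescoping in $i$. The first product also gives the upper bound on $\log\Gamma$, so $\Gamma(d,k)\to1$ as $k\to\infty$. Direct calculation gives $\Gamma(d,k+1)/\Gamma(d,k)=1-d^2/(k+1)^2$, and the infinite product follows. Finally, $\log\Gamma(d,k)\ge d^2\sum_{t>k}t^{-2}\ge d^2/(k+1)$. ∎

**Lemma A.2.** *Let $f$ range over the nonzero real polynomials of degree less than $d$. For $k\ge d$,*
$$1+\max_f\frac{f(k)^2}{\sum_{t=0}^{k-1}f(t)^2}=\Gamma(d,k).$$
*This is also the error variance when such a polynomial, observed in unit white noise, is predicted at time $k$ by least squares from the times $0,\dots,k-1$. For $k<d$, some $f$ vanishes at $0,\dots,k-1$ but not at $k$.*

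*Proof.* Let $\phi(t)=(1,t,\dots,t^{d-1})^\top$ and $\Phi_k=\sum_{t<k}\phi(t)\phi(t)^\top$. Both quantities in the statement equal
$$1+\phi(k)^\top\Phi_k^{-1}\phi(k)=\frac{\det\Phi_{k+1}}{\det\Phi_k}.$$
The determinant $\det\Phi_k$ is the product of the squared norms of the monic orthogonal polynomials on $\{0,\dots,k-1\}$ of degrees $j=0,\dots,d-1$. These squared norms are $c_j\prod_{i=-j}^j(k+i)$, with $c_j>0$ independent of $k$ (Szegő, 1975, §2.8). The ratio is therefore $\prod_{j=0}^{d-1}(k+1+j)/(k-j)=\Gamma(d,k)$. For $k<d$, take $f(t)=\prod_{i=0}^{k-1}(t-i)$. ∎
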